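# Most Powerful among All Tests against High Dimensional Dense Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the asymptotic power envelope, over all tests, for the joint significance of many weak regressors in an autoregression with independent errors of unknown distribution. We also construct an adaptive test that attains it. He, Jaidee and Gao showed that an unweighted quadratic test is best within a class of quadratic tests. Under their design conditions, we show that it is maximin among all tests against free alternatives if and only if the errors are Gaussian. Otherwise the new test reaches the same power with a squared signal length smaller by the factor $\sigma^2\mathcal I>1$, the error variance times the Fisher information. The general envelope does not require the dimension to be proportional to the sample size, and it allows persistent regressors and unequal leverages. An extension covers strong factors. The main tool is a sharp finite-sample bound on the dependence that a Gaussian signal creates in independent noise.

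**Keywords:** Adaptive test; Fisher information; high dimensional linear model; power envelope

**JEL classification:** C12, C14, C55

## 1 Introduction

The F test loses its power, and eventually ceases to exist, as the number $p$ of regressors grows past the sample size $n$. For dense signals, the usual replacements are quadratic forms in the null residuals (Goeman et al., 2006; Zhong and Chen, 2011). He, Jaidee and Gao (2020), hereafter HJG, study such forms in an autoregression with $p$ proportional to $n$. Their Theorem 3 and Corollary 4 show that equal weighting is best among spectrally weighted quadratic tests, against coefficients that are free in the eigenbasis of the design. The journal version (He et al., 2023) adds a correction for nuisance estimation, and its optimality statement is again relative to a class of competitors.

Less is known about arbitrary tests. Ingster et al. (2010) and Arias-Castro et al. (2011) locate detection boundaries under Gaussian errors. Feng et al. (2013) and Zhao and Yuan (2026) gain power under heavy tails by using Wilcoxon scores. For a known error density, the locally best statistic is classical (Poor and Thomas, 1978; Goeman et al., 2006), but local optimality concerns only the slope of the power function at the null. Akharif et al. (2020) obtain asymptotic optimality for random coefficients drawn independently for each observation. Exact envelopes are available in other high dimensional problems, such as Gaussian covariance testing (Hansen et al., 2026) and spiked matrices with a known smooth noise density (Choo et al., 2026). The two information numbers used below also appear in the latter paper.

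We obtain the envelope for the regression problem, and attain it without knowing the error law. This strengthens the theorem of HJG in three ways. First, the competitors are all tests. Second, our test has strictly higher local power than theirs for every non-Gaussian error law, and the same power for the Gaussian law. Third, we remove proportional growth and their conditions on the spectrum, the leverages and the serial correlation of the design. What remains is a negligibility condition, which we relax further to admit strong factors.

The difficulty is that the mixture likelihood is a high dimensional integral of a possibly rough density. We avoid expanding it. We bound a Kullback–Leibler divergence with the exact constant, and show that one quadratic form exhausts the bound. This forces the form to be the log likelihood ratio. The bound uses the heat flow method of Stam (1959) and a score comparison related to Carlen (1991). We are not aware of an earlier statement of it. The other ingredients are borrowed: orthogonalization from Neyman (1959), penalized score estimation from Cox (1985), and likelihood theory for autoregressions from Swensen (1985) and Kreiss (1987).

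Our adaptive test assumes independent errors, whereas HJG allow martingale differences. Our upper bound applies in their larger model too. Like them, we take the tested regressors to be strongly exogenous.

Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{sp}$ for the spectral norm, $\langle M,N\rangle=\operatorname{tr}(M^TN)$, and $\mathbf 1$ for a vector of ones. Scalar functions act on vectors entrywise.

## 2 Asymptotic theory

The model is
$$y_t=z_t^T\theta+x_t^T\beta+\varepsilon_t,\qquad z_t=(1,y_{t-1},\dots,y_{t-d})^T,\qquad t=1,\dots,n,$$
with $d$ fixed, and the hypothesis is $H_0:\beta=0$. We condition on the $n\times p$ design $X=(x_1,\dots,x_n)^T$ and on the bounded initial values, and treat them as nonrandom. The vector $\theta=(\theta_0,\dots,\theta_d)^T$ is stable: $1-\sum_{i=1}^d\theta_ix^i$ has no root with $|x|\le1$. The errors are i.i.d. with a law $F$ of mean zero and variance $\sigma^2\in(0,\infty)$.

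A *nuisance sequence* is a sequence $(\theta_n,F_n)$ of such parameters tending to such a pair $(\theta,F)$, where $F_n\to F$ weakly and the variances converge. A test has *asymptotic level* $\alpha\in(0,1)$ if its null rejection probability is at most $\alpha+o(1)$ along every nuisance sequence.

Put
$$G=\frac1pXX^T,\qquad \bar G=\frac1n\operatorname{tr}G,\qquad B=\frac{G-\bar GI_n}{\|G-\bar GI_n\|}=A+A^T+D,$$
where $A$ is strictly lower triangular and $D$ is diagonal. Thus $2\|A\|^2+\|D\|^2=1$ and $\operatorname{tr}D=0$.

**Assumption 1.** $G\ne\bar GI_n$, and $\|B\|_{sp}\le\delta_n$ for a known sequence $\delta_n\to0$.

One may take $\delta_n=\|B\|_{sp}$, which is observed. Necessarily $\delta_n\ge n^{-1/2}$.

Let $L$ be the $n\times n$ lower shift matrix and $\Psi_i(\theta)=L^i(I_n-\sum_{l=1}^d\theta_lL^l)^{-1}$. Let $C=C(\theta)$ be the orthogonal projection of $A$ on the span of $\Psi_1,\dots,\Psi_d$. It is the part of the regressors' serial correlation that a change of $\theta$ can imitate. The matrix $D$ measures the inequality of the leverages $\|x_t\|^2$.

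### 2.1 An adaptive test of the null hypothesis

For a law $F$ with density $f$, define the scores and information numbers
$$\psi=-f'/f,\qquad\chi=f''/f,\qquad\mathcal I(F)=\mathbb E\psi^2,\qquad\mathcal J(F)=\mathbb E\chi^2.$$
Derivatives are distributional, and the information is infinite if no square integrable score exists. Recall that $\sigma^2\mathcal I(F)\ge1$, with equality only for Gaussian $F$.

Let $(\omega_j,\tilde\omega_j)$ enumerate $\mathbb Q^2$, and put $\phi_j(x)=(1+|\omega_j|)^{-3}\cos(\omega_jx+\tilde\omega_j)$. These functions and their first three derivatives are bounded by one. Choose $m=m_n\to\infty$ with $m^c\delta_n\to0$ for every $c$, for example $m=\lceil\log(2/\delta_n)\rceil$, and let $\phi=(\phi_1,\dots,\phi_m)^T$. With moments taken under the error law, define
$$(g_1,g_2,g_3)=(\phi-\mathbb E\phi)^T\big(\operatorname{Cov}\phi+m^{-1}I_m\big)^{-1}\big(\mathbb E\phi',\ \mathbb E\phi'',\ \operatorname{Cov}(\phi,\varepsilon)\big),\qquad\gamma=\frac{\mathbb E\varepsilon g_1}{\mathbb E\varepsilon g_3}.$$
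The three functions approximate $\psi$, $\chi$ and the identity. With $\epsilon=(\varepsilon_1,\dots,\varepsilon_n)^T$, the oracle statistic and its variance are
$$\Delta=g_1(\epsilon)^TAg_1(\epsilon)-\gamma\,g_1(\epsilon)^TCg_3(\epsilon)+\tfrac12\mathbf 1^TDg_2(\epsilon),$$
$$v=\mathbb Eg_1^2\Big\{\|A\|^2\mathbb Eg_1^2-\|C\|^2\big(2\gamma\mathbb Eg_1g_3-\gamma^2\mathbb Eg_3^2\big)\Big\}+\tfrac14\|D\|^2\mathbb Eg_2^2.$$

Let $\hat\theta$ and $e$ be the coefficients and residuals from least squares of $y_t$ on $z_t$. A hat means that $\theta$, $\epsilon$ and the error law are replaced by $\hat\theta$, $e$ and the empirical law of $e$. Our test rejects when
$$T_n:=\frac{\hat\Delta+m^{-1/2}\xi}{\sqrt{\hat v+m^{-1}}}>\Phi^{-1}(1-\alpha).\tag{2.1}$$
Here $\xi$ is an independent standard normal variable, which is asymptotically irrelevant unless $v$ approaches zero. We write $T_n^\circ$ for the statistic with $D$ replaced by zero in $\hat\Delta$ and $\hat v$.

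**Theorem 1** (Null distribution)**.** *Under Assumption 1 and $H_0$, both $T_n$ and $T_n^\circ$ converge in distribution to $\mathcal N(0,1)$ along every nuisance sequence.*

The theorem needs neither a density nor any moment beyond the second.

### 2.2 Power theory over all tests

We first average power over the isotropic weight $\beta\sim\mathcal N(0,r_n^2I_p/p)$, with $r_n>0$ and $(\theta,F)$ fixed. The signal $X\beta$ then has covariance matrix
$$K=r_n^2G=\kappa_nI_n+\tau_nB,\qquad\kappa_n=r_n^2\bar G,\qquad\tau_n=r_n^2\|G-\bar GI_n\|.$$

**Assumption 2.** $\tau_n$ is bounded and $\kappa_n\to\kappa\in[0,\infty)$.

Write $F^{(s)}=F*\mathcal N(0,s)$, $\mathcal I=\mathcal I(F^{(\kappa)})$, $\mathcal J=\mathcal J(F^{(\kappa)})$ and $\sigma_*^2=\sigma^2+\kappa$. In the regime of HJG, $\kappa=0$.

**Assumption 3.** $\mathcal I<\infty$, and either $\mathcal J<\infty$ or $\|D\|^2=o(\kappa_n)$.

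This is automatic if $\kappa>0$. The second option admits rough densities such as the Laplace. Define
$$V_n=\mathcal I^2\|A\|^2-\frac{\mathcal I}{\sigma_*^2}\|C\|^2+\frac{\mathcal J}4\|D\|^2,\qquad\Pi_n=\Phi\big(\Phi^{-1}(\alpha)+\tau_n\sqrt{V_n}\big),$$
omitting the last term of $V_n$ if $\mathcal J=\infty$. The following is our main result.

**Theorem 2** (Power envelope)**.** *Let Assumptions 1 and 2 hold.*

*(i) Under Assumption 3, every test of asymptotic level $\alpha$ has average power at most $\Pi_n+o(1)$.*

*(ii) Under Assumption 3, the test (2.1) has average power $\Pi_n+o(1)$.*

*(iii) If $\mathcal I=\infty$, and $\tau_n$ and $\|A-C\|$ are bounded away from zero, the average power of (2.1) tends to one.*

The test does not involve $r_n$, $\theta$ or $F$, so it is optimal for all of them at once. The first term of $V_n$ is the information in the dependence between observations. The second is the cost of not knowing $\theta$, and the third is the information in unequal leverages. We do not determine the envelope when $\mathcal I<\infty$, $\mathcal J=\infty$ and $\|D\|^2\ne o(\kappa_n)$.

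Part (i) rests on an inequality that holds in every dimension.

**Proposition 1.** *Let $w=\epsilon+u$, where $\epsilon$ has i.i.d. entries with law $F$ and finite variance, $\mathcal I(F)<\infty$, and $u\sim\mathcal N(0,R)$ is independent of $\epsilon$. Then*
$$\operatorname{KL}\Big(\operatorname{Law}(w)\,\Big\|\,\bigotimes_t\operatorname{Law}(w_t)\Big)\le\frac{\mathcal I(F)^2}4\sum_{s\ne t}R(s,t)^2.$$

The constant cannot be lowered, as Gaussian $F$ and $R\to0$ show.

We now turn to the deterministic alternatives of HJG. Let $S_n=X^TX/n$. The distribution $F^{S_n}$ puts mass $1/p$ on each eigenvalue of $S_n$, while $F^{S_n}(\cdot\,;\beta)$ puts on it the corresponding squared eigenbasis coordinate of $\beta/\|\beta\|$. Set
$$\varpi_n^2=\frac{\operatorname{tr}S_n^2}p-\frac{(\operatorname{tr}S_n)^2}{np}.$$
Fix $h>0$, and call a sequence $\beta_n$ *free* if
$$\frac{n\|\beta_n\|^2}{\sqrt p}\to h^2,\qquad F^{S_n}(x;\beta_n)-F^{S_n}(x)\to0\ \text{ for all }x,\qquad\sum_t(x_t^T\beta_n)^4=O(1).$$

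**Theorem 3** (Free alternatives)**.** *Suppose that $X^T\mathbf 1=0$, $p/n$ has a positive finite limit, $\|S_n\|_{sp}=O(1)$, $\liminf\varpi_n>0$, and $\|C\|+\|D\|\to0$. Take $\delta_n=\|B\|_{sp}$.*

*(i) For every error law $F$ and every free sequence, the test based on $T_n^\circ$ has power*
$$\Phi\Big(\Phi^{-1}(\alpha)+\frac{h^2\varpi_n}{\sqrt2}\,\mathcal I(F)\Big)+o(1),\tag{2.2}$$
*where $\Phi(\infty)=1$.*

*(ii) Suppose that $\mathcal I(F)<\infty$, and that $\mathcal J(F)<\infty$ or $\|D\|^2=o(n^{-1/2})$. For every test of asymptotic level $\alpha$, there is a free sequence along which its power is at most (2.2).*

These design conditions follow from the sample path versions of those in HJG. Their condition (2.7) gives $\|D\|\to0$, and condition (iv) of their Theorem 1 gives $\|C\|\to0$. Their fourth moment condition on the regressors gives the last requirement on $\beta_n$.

The best power in their class is (2.2) with $\sigma^{-2}$ in place of $\mathcal I(F)$. So for every non-Gaussian law, $T_n^\circ$ is strictly more powerful than the whole class along every free sequence.

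*Remark 1.* The upper bounds use the level condition along only one sequence, $(\theta+O(n^{-1/2}),F^{(\kappa_n)})$. This sequence is Gaussian if $F$ is, and then lies in the martingale difference model of HJG. In that model the local power of their test depends on the errors only through $\sigma^2$. Their test is therefore maximin among all tests when the worst case is taken over both free sequences and error processes of a given variance.

### 2.3 Towards designs with strong factors

A few dominant eigenvalues violate Assumption 1. To allow them, suppose that
$$r_n^2G=K+\sum_{j=1}^\ell\lambda_{n,j}q_jq_j^T,\qquad\lambda_{n,j}\to\lambda_j\in(0,\infty),$$
where $\ell\ge1$ is fixed and $K=\kappa_nI_n+\tau_nB$ is positive semidefinite, with $\operatorname{tr}B=0$, $\|B\|=1$ and $\tau_n>0$. The vectors $q_j$ are orthonormal, orthogonal to $\mathbf 1$, and satisfy $\|q_j\|_\infty\le\delta_n$. All earlier quantities are now computed from this $B$.

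For $W=(W_0,\dots,W_\ell)$, put
$$\Lambda(W;s,\iota)=sW_0+\frac12\sum_{j=1}^\ell\frac{\iota\lambda_j}{1+\iota\lambda_j}W_j^2.$$
Let $c_\alpha(s,\iota)$ be its upper $\alpha$ quantile when $W$ is standard normal. With further independent standard normals $\xi_j$, and with $\hat v$ as in $T_n^\circ$, set
$$\hat W_0=T_n^\circ,\qquad\hat W_j=\frac{q_j^T\hat g_1(e)+m^{-1/2}\xi_j}{\sqrt{\|\hat g_1(e)\|^2/n+m^{-1}}},\qquad\hat s=\tau_n\sqrt{\hat v},\qquad\hat\iota=\frac1n\mathbf 1^T\hat g_1'(e).$$

**Theorem 4** (Strong factors)**.** *Let Assumptions 1 and 2 hold for $K$. The test that rejects when $\Lambda(\hat W;\hat s,\hat\iota)>c_\alpha(\hat s,\hat\iota)$ has asymptotic level $\alpha$.*

*Suppose also that $\mathcal I,\mathcal J<\infty$, $\|D\|\to0$ and $\tau_n\sqrt{V_n}\to s$. Then its average power tends to*
$$\mathbb P\big(\Lambda(W^*;s,\mathcal I)>c_\alpha(s,\mathcal I)\big),$$
*where $W_0^*\sim\mathcal N(s,1)$ and $W_j^*\sim\mathcal N(0,1+\mathcal I\lambda_j)$ are independent. No test of asymptotic level $\alpha$ has a larger upper limit of average power.*

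Relative to equal weighting, factor $j$ is shrunk by $(1+\mathcal I\lambda_j)^{-1}$. Unlike (2.1), this test depends on the targeted signal length $r_n$.

## 3 Examples

The table gives limiting powers at level 5% in the setting of Theorem 3, with $h^2\varpi_n/(\sqrt2\sigma^2)\to2$. The entries come from (2.2), not from simulation. The $t_5$ law is the one in the Monte Carlo study of HJG.

| Error law | $\sigma^2\mathcal I(F)$ | Best test in the class of HJG | $T_n^\circ$ |
|---|---|---|---|
| Gaussian | 1 | 64% | 64% |
| Logistic | $\pi^2/9$ | 64% | 71% |
| Student $t_5$ | 5/4 | 64% | 80% |
| Laplace | 2 | 64% | 99% |
| Uniform | $\infty$ | 64% | 100% |

Next, let $X$ have independent standard normal entries, with $p\to\infty$ and $r_n^2=\tau\sqrt p/n$ for some $\tau>0$. Standard Wishart estimates give, in probability, $\|B\|_{sp}\to0$, $\|C\|\to0$, $\|D\|^2=O(1/n)$ and $\tau_n\to\tau$. The optimal shift is therefore $\tau\mathcal I(F)/\sqrt2$ throughout the range $p=o(n^2)$. If $\sqrt p/n\to c>0$, it becomes $\tau\mathcal I(F^{(\tau c)})/\sqrt2$. This is at most $1/(\sqrt2c)$, however large $\tau$ is.

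Finally, let $d=1$ and $G(s,t)=\theta_1^{|s-t|}$ with $\theta_1\ne0$, so that the regressors are as persistent as the response. Then $A=C$, $D=0$ and
$$V_n=\tfrac12\mathcal I(F)\{\mathcal I(F)-\sigma^{-2}\}.$$
Under Gaussian errors no test has local power above $\alpha$. Under every other law with finite information, the test (2.1) does.

## 4 Proofs

We write $\delta=\delta_n$ and $H=I_n-\mathbf 1\mathbf 1^T/n$. The constant $c$ may change from line to line. The relation $a\approx b$ means $a-b=O_{\mathbb P}(m^c\delta^{1/2})$, uniformly over any indices $j,k\le m$. A moment bound of order $\delta^{1/2}$ that is uniform in $j,k$ implies this relation, by summation. Such errors remain $o_{\mathbb P}(1)$ after multiplication by any power of $m$. A nonrandom matrix is *regular* if $\|M\|=O(1)$ and $\|M\|_{sp}=O(\delta)$.

We use three standard facts. If the pairs $(a_t,b_t)$ are centred and independent over $t$, and $M$ has zero diagonal, then
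$$\mathbb E(a^TMb)^2\le2\sum_{s,t}M(t,s)^2\,\mathbb Ea_t^2\,\mathbb Eb_s^2.\tag{4.1}$$
For $u\sim\mathcal N(0,R)$, the Poincaré inequality states that $\operatorname{Var}k(u)\le\|R\|_{sp}\mathbb E\|\nabla k(u)\|^2$. With $\tilde u$ an independent copy of $u$, the Gaussian covariance identity (Houdré et al., 1998) states that
$$\operatorname{Cov}\big(k_1(u_s),k_2(u_t)\big)=R(s,t)\int_0^1\mathbb E\,k_1'(u_s)\,k_2'\big(xu_t+\sqrt{1-x^2}\,\tilde u_t\big)\,dx.\tag{4.2}$$
Both hold for functions with square integrable weak derivatives.

### 4.1 Proof of Theorem 1

Fix a nuisance sequence. Compute $g_i$, $\Psi_i$ and $C$ at $(\theta_n,F_n)$, and put $\eta_j=\phi_j(\epsilon)-(\mathbb E\phi_j)\mathbf 1$. We begin with the matrices.

**Lemma 1.** *The matrix $A+A^T$ is regular, and $\|A\|_{sp}=O(\delta^{1/2})$. The Gram matrix $(\langle\Psi_i,\Psi_l\rangle/n)$ has eigenvalues bounded away from zero, and $C=\sum_ib_i\Psi_i$ with $b_i=O(n^{-1/2})$. Uniformly near $\theta$, the matrix $C$ and its first two derivatives in $\theta$ have spectral norm $O(n^{-1/2})$.*

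*Proof.* Clearly $\|B-D\|_{sp}\le2\delta$. For $A$ we use the classical trace argument for triangular truncation (see Gohberg and Krein, 1970). The matrices $N_1=A+A^T$ and $N_2=\mathrm i(A-A^T)$ are Hermitian, and $N_1-\mathrm iN_2=2A$ is nilpotent. The real part of $\operatorname{tr}(N_1-\mathrm iN_2)^4=0$ gives
$$\operatorname{tr}N_1^4+\operatorname{tr}N_2^4=4\operatorname{tr}N_1^2N_2^2+2\operatorname{tr}(N_1N_2)^2\le6(\operatorname{tr}N_1^4\operatorname{tr}N_2^4)^{1/2}.$$
Hence $\operatorname{tr}N_2^4\le36\operatorname{tr}N_1^4=O(\delta^2)$, which bounds $\|A\|_{sp}$.

By stability, $\Psi_i$ and its derivatives have bounded spectral norm near $\theta$. Also
$$\Big\|\sum_ia_i\Psi_i\Big\|\ge\frac{\|\sum_ia_iL^i\|}{1+\sum_{l\ge1}|\theta_l|}\ge\frac{\sqrt{n-d}\,\|a\|}{1+\sum_{l\ge1}|\theta_l|},$$
which bounds the Gram matrix from below. The vector $b$ is its inverse applied to $(\langle A,\Psi_i\rangle/n)_i$. This last vector and its derivatives are $O(n^{-1/2})$ by the Cauchy–Schwarz inequality. □

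The next lemma shows that the approximate scores converge.

**Lemma 2.** *We have*
$$\mathbb Eg_1^2\le\mathbb Eg_1'\le\mathcal I(F_n),\qquad\liminf\mathbb Eg_1'\ge\mathcal I(F),$$
*and the same statements with $(g_2,g_2'',\mathcal J)$ in place of $(g_1,g_1',\mathcal I)$. Moreover $\mathbb E(g_3-\varepsilon)^2\to0$ and*
$$\gamma^2\mathbb Eg_3^2\le\gamma\mathbb Eg_3'\le(1+o(1))\mathbb Eg_1'.\tag{4.3}$$
*If $\mathcal I(F_n)\to\mathcal I(F)<\infty$, then $\mathbb E(g_1-\psi)^2\to0$, where $\psi$ is the score of $F_n$. In that case also $\mathbb Eg_3'\to1$ and $\gamma\to\sigma^{-2}$. If $\mathcal J(F_n)\to\mathcal J(F)<\infty$, then $\mathbb E(g_2-\chi)^2\to0$.*

*Proof.* The span $\mathcal G$ of the $\phi_j$ is dense in $L^2$ of any law, by uniqueness of Fourier transforms. If $\psi$ exists, integration by parts gives
$$2\mathbb Eg'-\operatorname{Var}g=\mathcal I(F)-\mathbb E(g-\mathbb Eg-\psi)^2.\tag{4.4}$$
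Conversely, if the left side is bounded on $\mathcal G$, the Riesz theorem gives $\psi\in L^2(F)$ with $\mathbb Eg'=\mathbb E\psi g$ on $\mathcal G$. Taking Fourier transforms shows that $\psi$ is the score. Thus $\mathcal I(F)=\sup_{\mathcal G}(2\mathbb Eg'-\operatorname{Var}g)$ in all cases.

Up to a constant, $g_1$ maximizes $2\mathbb Eg'-\operatorname{Var}g-\|a\|^2/m$ over $g=a^T\phi$. The maximum equals $\mathbb Eg_1'$ and is at least $\mathbb Eg_1^2$. Each fixed $g\in\mathcal G$ is eventually a competitor, with vanishing penalty and convergent moments. This proves the first display. By (4.4), $\mathbb E(g_1-\psi)^2\le\mathcal I(F_n)-\mathbb Eg_1'$.

The same argument applies with $\mathbb Eg''$ or $\operatorname{Cov}(\varepsilon,g)$ in place of $\mathbb Eg'$. In the latter case it gives $\mathbb Eg_3^2\le\mathbb E\varepsilon g_3\to\sigma^2$. By symmetry of the inverted matrix, $\mathbb Eg_3'=\mathbb E\varepsilon g_1$. Hence $\gamma\mathbb Eg_3'=(\mathbb E\varepsilon g_1)^2/\mathbb E\varepsilon g_3$, and (4.3) follows from the Cauchy–Schwarz inequality. The limits of $\mathbb Eg_3'$ and $\gamma$ follow from $\mathbb E\varepsilon\psi=1$. □

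**Lemma 3** (Central limit theorem)**.** *Let $S=\sum_{j\le m}a_j^T\eta_j+\sum_{j,k\le m}\eta_j^TM_{jk}\eta_k$, with nonrandom $a_j$ and strictly lower triangular nonrandom $M_{jk}$. Suppose that $\|a_j\|+\|M_{jk}\|\le m^c$ and $\|a_j\|_\infty+\|M_{jk}\|_{sp}\le m^c\delta^{1/2}$. If $\operatorname{Var}S\to v_0<\infty$, then $S\xrightarrow{d}\mathcal N(0,v_0)$.*

*Proof.* Put $h_j=a_j+\sum_kM_{jk}\eta_k$. Then $S$ is a martingale with increments $\sum_j\eta_j(t)h_j(t)$. Since the $\eta_j(t)$ are bounded, the fourth moments of the increments sum to at most
$$m^c\max_{j,k}\big(\|a_j\|^2\|a_j\|_\infty^2+\|M_{jk}\|^2\|M_{jk}\|_{sp}^2\big)=O(m^c\delta).$$
The conditional variance is $\sum_{j,l}\operatorname{Cov}(\phi_j,\phi_l)h_j^Th_l$. Its random part consists of $O(m^4)$ terms of the forms $a^TM\eta_k$ and $\eta_k^TM^T\tilde M\eta_{k'}$. Their variances are at most $c\|a\|^2\|M\|_{sp}^2$ and $c\|M\|^2\|\tilde M\|_{sp}^2$. So the conditional variance tends to $v_0$ in probability, and the martingale central limit theorem applies (Hall and Heyde, 1980, Corollary 3.1). □

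We expand the feasible statistic under the null and the alternatives together. Let $y_t=z_t^T\theta_n+w_t$ with $w=\epsilon+u$. Here $u$ is independent of $\epsilon$ and is of one of two types:

- **(N)** $u$ is nonrandom, $\mathbf 1^Tu=0$ and $\|u\|^2=O(1/\delta)$;
- **(G)** $u\sim\mathcal N(0,R)$, $\|R\|_{sp}=O(\delta)$ and $\|R-n^{-1}(\operatorname{tr}R)I_n\|=O(1)$.

Let $\mu(g)$ be the vector with entries $\int\{g(x+u_t)-g(x)\}\,dF_n(x)$, and put $\mu_j=\mu(\phi_j)$.

**Lemma 4.** *We have $\hat\theta-\theta_n=O_{\mathbb P}(n^{-1/2})$ and $\|e-\epsilon\|^2=O_{\mathbb P}(n\delta)$. Let $M$ be regular with zero diagonal, and put $\bar M=HMH$. Let $a$ be nonrandom with $\mathbf 1^Ta=0$ and $\operatorname{diag}(a)$ regular. Then $a^T\phi_j(e)\approx a^T\eta_j+a^T\mu_j$, and*
$$\begin{aligned}\phi_j(e)^T\bar M\phi_k(e)\approx{}&\eta_j^TM\eta_k+\mu_j^T\bar M\mu_k\\&-\sum_{i=1}^d(\hat\theta_i-\theta_{n,i})\big\{\mathbb E\phi_j'\,\mathbb E\varepsilon\phi_k\,\langle M,\Psi_i\rangle+\mathbb E\phi_k'\,\mathbb E\varepsilon\phi_j\,\langle M^T,\Psi_i\rangle\big\}.\end{aligned}\tag{4.5}$$
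*The same holds with $(\hat\theta,e)$ replaced by $(\theta_n,w)$. In case (G),*
$$\mu_j^T\bar M\mu_k\approx\mathbb E\phi_j'\,\mathbb E\phi_k'\,\langle M,R\rangle,\qquad a^T\mu_j\approx\tfrac12\mathbb E\phi_j''\sum_ta_tR(t,t).\tag{4.6}$$

*Proof.* Define $\nu_j$ by $\phi_j(w)=(\mathbb E\phi_j)\mathbf 1+\eta_j+\mu_j+\nu_j$. Given $u$, the entries of $\eta_j$ and $\nu_j$ are bounded, centred and independent over $t$. Also $|\mu_j(t)|\le|u_t|$ and $|\nu_j(t)|\le2|u_t|$. The matrix $\bar M-M$ has rank at most two and spectral norm $O(\delta)$.

*Step 1: bounds on $u$.* For every regular $N$,
$$\sum_{s,t}N(s,t)^2\,\mathbb Eu_t^2=O(\delta),\qquad\mathbb E\|NH\mu_j\|^2=O(\delta).\tag{4.7}$$
In case (N), both quantities are at most $\|N\|_{sp}^2\|u\|^2$. In case (G), the first bound follows from $\mathbb Eu_t^2=O(\delta)$. For the second, the Poincaré inequality gives $\|\operatorname{Cov}\mu_j\|_{sp}=O(\delta)$. By the heat equation, $\mathbb E\mu_j(t)$ is a function of $R(t,t)$ with derivative $\frac12\mathbb E\phi_j''+O(\delta^{1/2})$ on $[0,\|R\|_{sp}]$. Therefore $\|H\mathbb E\mu_j\|=O(1)$, which proves (4.7).

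The same two observations, with $\mathbf 1^Ta=0$, give the second part of (4.6). Taking $N=I_n/\sqrt n$ gives $\mathbb E\|u\|^2=O(n\delta)$.

*Step 2: forms in $w$.* By (4.7) and the rank bound,
$$\|\bar M\phi_k(w)-M\eta_k\|\approx0,\qquad a^T\nu_j\approx0.\tag{4.8}$$
In $\phi_j(w)^T\bar M\phi_k(w)$, the cross term $(\eta_j+\nu_j)^T\bar M\mu_k$ has second moment at most $c\,\mathbb E\|\bar M\mu_k\|^2=O(\delta)$. The other cross term is similar. In $(\eta_j+\nu_j)^T\bar M(\eta_k+\nu_k)$, replacing $\bar M$ by $M$ costs $O(\delta)$ in $L^1$, by the rank bound. The terms containing $\nu$ then have second moment $O(\delta)$, by (4.1) and (4.7). This proves both expansions for $w$.

*Step 3: least squares.* The $i$th lag of the response is the vector $\bar y\mathbf 1+\Psi_iw+\upsilon_i$. Here $\bar y=\theta_{n,0}/(1-\sum_{l\ge1}\theta_{n,l})$, and $\upsilon_i$ is nonrandom with $\|\upsilon_i\|=O(1)$. We have
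$$\epsilon^T\Psi_i^T\Psi_l\epsilon/n=\sigma^2\langle\Psi_i,\Psi_l\rangle/n+o_{\mathbb P}(1).\tag{4.9}$$
For the off-diagonal part this follows from (4.1). For the diagonal part it is the weak law of large numbers, as the $\varepsilon_t^2$ are uniformly integrable. Since also $\mathbf 1^T\Psi_i\epsilon=O_{\mathbb P}(\sqrt n)$ and $\|u\|^2=o_{\mathbb P}(n)$, the matrix $n^{-1}\sum_tz_tz_t^T$ has an $O_{\mathbb P}(1)$ inverse.

The terms $\mathbf 1^Tw$, $\upsilon_i^Tw$, $\epsilon^T\Psi_i\epsilon$ and $u^T(\Psi_i+\Psi_i^T)\epsilon$ have second moments $O(n)$. So does $u^T\Psi_iu$. In case (N) it is $O(1/\delta)$. In case (G) it has mean $\langle\Psi_i,R\rangle=O(\sqrt n)$ and variance $O(n\delta^2)$. Hence $\hat\theta-\theta_n=O_{\mathbb P}(n^{-1/2})$, and
$$\rho:=w-e=\rho_0\mathbf 1+\sum_{i=1}^d(\hat\theta_i-\theta_{n,i})\Psi_i\epsilon+\tilde\rho,$$
with $\rho_0=O_{\mathbb P}(n^{-1/2})$, $\|\tilde\rho\|\approx0$ and $\|\rho\|=O_{\mathbb P}(1)$. This also gives the bound on $\|e-\epsilon\|$.

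*Step 4: from $w$ to $e$.* The increment $\phi_j(e)-\phi_j(w)$ has norm at most $\|\rho\|$. The term of (4.5) that is quadratic in the increments is thus $O_{\mathbb P}(\delta)$. By (4.8) and symmetry, it remains to evaluate $\{\phi_j(e)-\phi_j(w)\}^T\tilde a$, for $\tilde a=M\eta_k$ and for $\tilde a=a$.

In both cases $\mathbb E\|\tilde a\|^2=O(1)$ and $\mathbb E\sum_t\tilde a_t^4=O(\delta^2)$. Taylor's formula gives $-\sum_t\phi_j'(w_t)\rho_t\tilde a_t$, with error at most $\|\rho\|^2\|\tilde a\|_\infty\approx0$. The contribution of $\tilde\rho$ is negligible too. We are left with
$$n^{-1/2}\sum_t\phi_j'(w_t)\tilde z_t\tilde a_t,\qquad\tilde z=\mathbf 1\ \text{ or }\ \tilde z=\Psi_i\epsilon.$$
Since $u$ is independent of $(\tilde z,\tilde a)$, replacing $w_t$ by $\varepsilon_t$ costs at most $c(\mathbb E\|u\|^2\,\mathbb E\|\tilde a\|^2/n)^{1/2}=O(\delta^{1/2})$ in $L^1$.

Write $\phi_j'(\varepsilon_t)=\mathbb E\phi_j'+\dot\eta_t$. We claim that $\sum_t\dot\eta_t\tilde z_t\tilde a_t$ has a bounded second moment. For $\tilde a=a$ it is a martingale. For $\tilde a=M\eta_k$ and $\tilde z=\mathbf 1$, (4.1) applies. In the last case it equals
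$$\sum_t\sum_{l,s\ne t}\Psi_i(t,l)M(t,s)\,\dot\eta_t\,\varepsilon_l\,\eta_k(s).$$
Split this into the terms with $l\ne s$, the terms $\dot\eta_t\{\varepsilon_s\eta_k(s)-\mathbb E\varepsilon\phi_k\}$, and the terms $\dot\eta_t\mathbb E\varepsilon\phi_k$. Within each group, terms with different index sets are orthogonal. Each group thus has second moment at most $c\sum_t\|\Psi_i(t,\cdot)\|^2\|M(t,\cdot)\|^2=O(1)$.

Finally, $\tilde z^T\tilde a/\sqrt n$ has variance $O(\delta^2)$ in all four cases. Its mean is zero, except that $\mathbb E\,\epsilon^T\Psi_i^TM\eta_k=\mathbb E\varepsilon\phi_k\langle M,\Psi_i\rangle$. This proves both expansions for $e$.

*Step 5: the first part of (4.6).* The Poincaré inequality and (4.7) give $\operatorname{Var}(\mu_j^T\bar M\mu_k)=O(\delta^2)$. Step 1 gives $(\mathbb E\mu_j)^T\bar M\,\mathbb E\mu_k=O(\delta)$. By (4.2),
$$\operatorname{Cov}(\mu_j(s),\mu_k(t))=R(s,t)\{\mathbb E\phi_j'\,\mathbb E\phi_k'+O(\delta^{1/2})\}.$$
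The rank bound gives $\sum_t|\bar M(t,t)|=O(\delta)$ and $\langle\bar M-M,R\rangle=O(\delta^2)$. Hence $\sum_{s,t}|\bar M(s,t)R(s,t)|=O(1)$, and summing the covariances completes the proof. □

**Lemma 5.** *In cases (N) and (G), $\hat v\approx v$ and $\hat\Delta\approx\Delta+\mathcal D$, where*
$$\mathcal D=\mu(g_1)^THAH\mu(g_1)-\gamma\,\mu(g_1)^THCH\mu(g_3)+\tfrac12\mathbf 1^TD\mu(g_2).$$

*Proof.* The functions $\phi_j,\phi_j',\phi_j''$ and $\phi_j\phi_k$ are uniformly bounded and Lipschitz. Also $|e_t\phi_j(e_t)-\varepsilon_t\phi_j(\varepsilon_t)|\le|e_t-\varepsilon_t|(1+|\varepsilon_t|)$. Since $\|e-\epsilon\|^2=O_{\mathbb P}(n\delta)$, each empirical moment is $\approx$ its population value. The inverted matrices have spectral norm at most $m$, and $\mathbb E\varepsilon g_3\to\sigma^2$. So $\hat\gamma$ and the coefficients of $\hat g_i$ are $\approx$ their population values, which are $O(m^c)$. Lemma 1 gives $\|\hat C-C\|=O_{\mathbb P}(n^{-1/2})$. Thus $\hat v\approx v$.

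Expand $\hat C-C$ to first order in $\hat\theta-\theta_n$. The derivatives of $C$ are regular with zero diagonal, so their forms (4.5) are $O_{\mathbb P}(m^c)$. The remainder has spectral norm $O_{\mathbb P}(n^{-3/2})$, while $\|\phi_j(e)\|^2\le n$. We may therefore replace $\hat C$ by $C$ in $\hat\Delta$.

Now apply Lemma 4 with $M=(A+A^T)/2$, with $M=C$, and with $a=D\mathbf 1$. The coefficient of $\hat\theta_i-\theta_{n,i}$ is
$$-\mathbb Eg_1'\big\{\mathbb E\varepsilon g_1\langle A,\Psi_i\rangle-\gamma\,\mathbb E\varepsilon g_3\langle C,\Psi_i\rangle\big\}.$$
It is zero by the definitions of $\gamma$ and $C$. □

*Proof of Theorem 1.* By Lemma 5,
$$T_n=\frac{\Delta+m^{-1/2}\xi}{\sqrt{v+m^{-1}}}+\frac{\mathcal D}{\sqrt{v+m^{-1}}}+o_{\mathbb P}(1).\tag{4.10}$$
Along any subsequence on which $v/(v+m^{-1})$ converges, Lemmas 1 and 3 show that the first term tends to $\mathcal N(0,1)$. Under the null, $u=0$ and $\mathcal D=0$. The proof for $T_n^\circ$ is the same with the terms in $D$ removed. □

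### 4.2 Proof of Proposition 1

Replacing $F$ by $F^{(a)}$ does not increase $\mathcal I$, and the divergence is jointly lower semicontinuous under weak convergence. By letting $a\downarrow0$ at the end, we may assume that $F$ has a Gaussian convolution factor.

For $r\in[0,1]$, the vector $w^r=\epsilon+\sqrt r\,u$ then has a smooth positive density $p_r$, finite entropy and finite Fisher information. Let $\mathbf s=-\nabla\log p_r(w^r)$. Let $\psi_t$ be the score function of $w_t^r$, and let $\boldsymbol\psi=(\psi_t(w_t^r))_t$.

De Bruijn's identity (Stam, 1959; Rioul, 2011) states that the entropy of $w^r$ has derivative $\frac12\mathbb E\,\mathbf s^TR\,\mathbf s$ in $r$. The divergence $\mathcal K(r)$ of $w^r$ from the product of its marginals is the sum of the marginal entropies minus the joint entropy. Hence $\mathcal K(0)=0$ and
$$2\mathcal K'(r)=\sum_tR(t,t)\,\mathbb E\boldsymbol\psi_t^2-\mathbb E\,\mathbf s^TR\,\mathbf s.$$
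Integrating out coordinates gives $\mathbb E[\mathbf s_t\mid w_t^r]=\boldsymbol\psi_t$ and $\mathbb E[\mathbf s_s\mid w_t^r]=0$ for $s\ne t$. Expanding $\mathbb E(\mathbf s-\boldsymbol\psi)^TR(\mathbf s-\boldsymbol\psi)\ge0$ therefore yields
$$2\mathcal K'(r)\le\sum_{s\ne t}R(s,t)\,\mathbb E\boldsymbol\psi_s\boldsymbol\psi_t.$$

Put $k_t(x)=\int\psi_t(y)f(y-x)\,dy$. Given $u$, the coordinates of $w^r$ are independent. So for $s\ne t$,
$$\mathbb E\boldsymbol\psi_s\boldsymbol\psi_t=\operatorname{Cov}\big(k_s(\sqrt ru_s),k_t(\sqrt ru_t)\big).$$
By Fubini's theorem, $k_t$ has weak derivative $k_t'(x)=\mathbb E[\psi_t(\varepsilon+x)\psi(\varepsilon)]$, where $\psi$ is the score of $F$. By the Cauchy–Schwarz inequality, and because convolution does not increase Fisher information,
$$\mathbb Ek_t'(\sqrt ru_t)^2\le\mathcal I(F)\,\mathbb E\boldsymbol\psi_t^2\le\mathcal I(F)^2.$$
Now (4.2) gives $|\mathbb E\boldsymbol\psi_s\boldsymbol\psi_t|\le r|R(s,t)|\mathcal I(F)^2$. Thus $\mathcal K'(r)\le\frac r2\mathcal I(F)^2\sum_{s\ne t}R(s,t)^2$. Integrating over $[0,1]$ completes the proof. □

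### 4.3 Proof of Theorem 2

The first lemma turns a sharp divergence bound into a likelihood expansion.

**Lemma 6.** *Suppose that $\operatorname{KL}(P_n'\|P_n)\le v_0/2+o(1)$. Suppose that a statistic $U_n$ tends in law to $\mathcal N(0,v_0)$ under $P_n$ and to $\mathcal N(v_0,v_0)$ under $P_n'$. Then $\log(dP_n'/dP_n)=U_n-v_0/2+o_{P_n}(1)$.*

*Proof.* Let $U_n^b$ be $U_n$ clipped to $[-b,b]$, and let $dP_n^b\propto e^{U_n^b}dP_n$. Then
$$\operatorname{KL}(P_n'\|P_n^b)=\operatorname{KL}(P_n'\|P_n)-\mathbb E_{P_n'}U_n^b+\log\mathbb E_{P_n}e^{U_n^b}.$$
As $n\to\infty$ and then $b\to\infty$, the upper limit is at most $v_0/2-v_0+v_0/2=0$. By Pinsker's inequality, $dP_n'/dP_n-dP_n^b/dP_n$ tends to zero in $L^1(P_n)$ in the same iterated limit. The claim follows because $U_n$ is tight. □

Let $f_s$, $\psi_s$ and $\chi_s$ now denote the density and scores of $F^{(s)}$.

**Lemma 7.** *For $s>0$, $\mathcal J(F^{(s)})\le\mathcal I(F)/s$. If $\mathcal I<\infty$, the map $s\mapsto\psi_s\sqrt{f_s}$ is continuous at $\kappa$ in $L^2(dx)$. If also $\mathcal J<\infty$, so is $s\mapsto\chi_s\sqrt{f_s}$.*

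*Proof.* Let $Z$ be standard normal and independent of $\varepsilon$. Given $\varepsilon+\sqrt sZ$, the score $\psi_s$ is the conditional mean of $Z/\sqrt s$ and of $\psi_0(\varepsilon)$. Likewise $\chi_s$ is the conditional mean of $(Z^2-1)/s$, of $\psi_0(\varepsilon)Z/\sqrt s$ and of $\chi_0(\varepsilon)$, whenever these exist. Jensen's inequality gives the first claim, and shows that smoothing increases neither information number.

If $\kappa>0$, it also bounds $\psi_s^2f_s$ and $\chi_s^2f_s$, for $s$ near $\kappa$, by the convolution of $F$ with one integrable function. Dominated convergence then applies.

If $\kappa=0$, take $g\in\mathcal G$ with $\mathbb E(g-\mathbb Eg-\psi_0)^2$ small. By (4.4) and monotonicity, the same quantity for $F^{(s)}$ has no larger an upper limit as $s\to0$. Since $g$ is bounded and $\sqrt{f_s}\to\sqrt{f_0}$ in $L^2$, continuity follows. The argument for $\chi$ is identical. □

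In particular, along $s\to\kappa$ the finite information numbers converge, and the corresponding squared scores are uniformly integrable. The last lemma is a form of Lemma 1 of Swensen (1985).

**Lemma 8.** *Let $dP_n'/dP_n=\prod_t(1+\vartheta_t)^2$, where $\vartheta_t\ge-1$ is adapted and $\mathbb E_{t-1}(1+\vartheta_t)^2=1$ under $P_n$. Let $\zeta_t$ be martingale differences satisfying Lindeberg's condition, with $\sum_t\mathbb E\zeta_t^2=O(1)$ and $\sum_t\mathbb E_{t-1}\zeta_t^2\to v_0$ in probability. If $\sum_t\mathbb E(2\vartheta_t-\zeta_t)^2\to0$, then*
$$\log(dP_n'/dP_n)=\sum_t\zeta_t-v_0/2+o_{P_n}(1),$$
*and the two sequences of laws are mutually contiguous.*

*Proof.* In probability, $\max_t|\vartheta_t|\to0$, and both $\sum\vartheta_t^2$ and $\sum\mathbb E_{t-1}\vartheta_t^2$ tend to $v_0/4$. Also $2\mathbb E_{t-1}\vartheta_t=-\mathbb E_{t-1}\vartheta_t^2$, and $\sum(2\vartheta_t-2\mathbb E_{t-1}\vartheta_t-\zeta_t)\to0$ in $L^2$. Expanding $2\log(1+\vartheta_t)$ gives the formula. The limit law is $\mathcal N(-v_0/2,v_0)$, which gives contiguity. □

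*Proof of part (i).* By passing to subsequences, assume that $\tau_n\to\tau$ and
$$\mathcal I^2\|A\|^2\to V_A,\qquad\mathcal I\|C\|^2/\sigma_*^2\to V_C,\qquad\mathcal J\|D\|^2/4\to V_D.$$
If $\mathcal J=\infty$, set $V_D=0$ instead. Let $V=V_A-V_C+V_D$. The data are a one-to-one function of $w_t=y_t-z_t^T\theta$, $t\le n$. We compare four laws:

- $P_1$ is the averaged alternative.
- $P_2$ makes the $w_t$ independent, with the same marginals $F^{(K(t,t))}$.
- $P_3$ is the null with parameters $(\theta,F^{(\kappa_n)})$.
- $P_4$ is the null with parameters $(\theta',F^{(\kappa_n)})$, where $z_t^T(\theta'-\theta)=\tau\sigma_*^{-2}\sum_ib_i(y_{t-i}-\bar y)$.

Since $\theta'-\theta=O(n^{-1/2})$, the parameters of $P_4$ form a nuisance sequence. With $\psi=\psi_{\kappa_n}$ and $\chi=\chi_{\kappa_n}$, put
$$S_A=\psi(w)^TA\psi(w),\qquad S_C=\sigma_*^{-2}\psi(w)^TCw,\qquad S_D=\tfrac12\mathbf 1^TD\chi(w).$$
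If $\mathcal J=\infty$, set $S_D=0$.

Under $P_3$, Lemmas 2 and 7 and (4.1) let us replace $\psi$, $\chi$ and the identity by $g_1$, $g_2$ and $g_3$, with $L^2$ error $o(1)$. By Lemma 3, the three statistics are jointly asymptotically normal with variances $V_A$, $V_C$ and $V_D$. Because $\mathbb Ew_t\psi(w_t)=1$ and $\langle A,C\rangle=\|C\|^2$, the limiting covariance of $S_A$ and $S_C$ is $V_C$. The other covariances vanish.

*Comparison of $P_1$ with $P_2$.* Let $\lambda$ be the smallest eigenvalue of $K$, so that $|\lambda-\kappa_n|\le\tau_n\delta$. Under both laws we can represent $w$ as a vector of i.i.d. errors with law $F^{(\lambda)}$ plus a perturbation of type (G). Its covariance is $K-\lambda I_n$ under $P_1$, and the diagonal part of this matrix under $P_2$. Proposition 1 and Lemma 7 give
$$\operatorname{KL}(P_1\|P_2)\le\tfrac12\tau_n^2\,\mathcal I(F^{(\lambda)})^2\|A\|^2\to\tfrac12\tau^2V_A.$$

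Let $U=\hat g_1(w)^TA\hat g_1(w)$, with $\hat g_1$ computed from the empirical law of $w$. Its coefficients are handled as in Lemma 5. By Lemmas 2–4, $U$ tends to $\mathcal N(\tau V_A,V_A)$ under $P_1$ and to $\mathcal N(0,V_A)$ under $P_2$. Under $P_3$, the same lemmas with $u=0$ give $U=S_A+o_{\mathbb P}(1)$. Applying Lemma 6 to $\tau U$,
$$\log(dP_1/dP_2)=\tau U-\tau^2V_A/2+o_{P_2}(1).$$

*Comparison of $P_2$ with $P_3$.* The heat equation gives $\partial_s\sqrt{f_s}=\frac14\chi_s\sqrt{f_s}$. Also $K(t,t)-\kappa_n=\tau_nD(t,t)$ tends to zero uniformly in $t$.

If $\mathcal J<\infty$, take $\zeta_t=\frac12\tau_nD(t,t)\chi(w_t)$ in Lemma 8. Lemma 7 gives Lindeberg's condition, and $\mathbb E(2\vartheta_t-\zeta_t)^2=o(D(t,t)^2)$ uniformly in $t$.

If $\mathcal J=\infty$, then $\kappa=0$, and integrating the first bound of Lemma 7 gives
$$\sum_t\big\|\sqrt{f_{K(t,t)}}-\sqrt{f_{\kappa_n}}\big\|_{L^2}^2\le\frac{\mathcal I}4\sum_t\big(\sqrt{K(t,t)}-\sqrt{\kappa_n}\big)^2\le\frac{\mathcal I\tau_n^2\|D\|^2}{4\kappa_n}\to0.$$
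So $P_2$ and $P_3$ merge in total variation.

In either case the two laws are mutually contiguous, and
$$\log(dP_1/dP_3)=\tau(S_A+S_D)-\tau^2(V_A+V_D)/2+o_{P_3}(1).\tag{4.11}$$

*Comparison of $P_4$ with $P_3$.* The likelihood ratio is $\prod_tf_{\kappa_n}(w_t-a_t)/f_{\kappa_n}(w_t)$, with predictable shifts $a_t=z_t^T(\theta'-\theta)$. The vector $a$ differs from $\tau\sigma_*^{-2}Cw$ by a nonrandom vector of norm $O(n^{-1/2})$. The rows of $\Psi_i$ have bounded absolute sums, so the variables $na_t^2$ are uniformly integrable. By (4.9), $\mathcal I\sum_ta_t^2\to\tau^2V_C$ in probability.

Take $\zeta_t=a_t\psi(w_t)$ and $k=\psi\sqrt{f_{\kappa_n}}=-2(\sqrt{f_{\kappa_n}})'$. Then
$$\mathbb E_{t-1}(2\vartheta_t-\zeta_t)^2\le a_t^2\sup_{|x|\le|a_t|}\|k(\cdot-x)-k\|_{L^2}^2.\tag{4.12}$$
By Lemma 7, the functions $k$ converge in $L^2$. The supremum is thus bounded, and it tends to zero with $|a_t|$ uniformly in $n$. Uniform integrability gives the remaining conditions of Lemma 8. Hence
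$$\log(dP_4/dP_3)=\tau S_C-\tau^2V_C/2+o_{P_3}(1).\tag{4.13}$$

*Conclusion.* Subtracting (4.13) from (4.11) gives
$$\log(dP_1/dP_4)=\tau(S_A-S_C+S_D)-\tau^2V/2+o_{\mathbb P}(1)\tag{4.14}$$
under $P_3$, and under $P_4$ by contiguity. The statistic in parentheses has limiting variance $V$ and is asymptotically uncorrelated with $S_C$. By Le Cam's third lemma, it tends to $\mathcal N(0,V)$ under $P_4$ as well.

A test of asymptotic level $\alpha$ has size at most $\alpha+o(1)$ under $P_4$. The Neyman–Pearson lemma therefore bounds its limiting power under $P_1$ by $\Phi(\Phi^{-1}(\alpha)+\tau\sqrt V)$. □

*Proof of parts (ii) and (iii).* Use the representation of $P_1$ above, with the $g_i$ computed from $F^{(\lambda)}$. By (4.6),
$$\mathcal D\approx\tau_n\Big\{(\mathbb Eg_1')^2\|A\|^2-\gamma\,\mathbb Eg_1'\,\mathbb Eg_3'\,\|C\|^2+\tfrac14\mathbb Eg_2''\,\|D\|^2\Big\}.\tag{4.15}$$

For (ii), we first check that $\mathbb Eg_2''\|D\|^2\to0$ when $\mathcal J=\infty$. If $\kappa_n\ge2\tau_n\delta$, then $\lambda\ge\kappa_n/2$ and $\mathbb Eg_2''\le2\mathcal I/\kappa_n$. Otherwise $\|D\|^2=o(\delta)$, while always $\mathbb Eg_2''\le m^2$.

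Lemmas 2 and 7 now give $\mathcal D\to\tau V$ in probability and $v\to V$. If $V>0$, (4.10) yields $T_n\xrightarrow{d}\mathcal N(\tau\sqrt V,1)$. If $V=0$, then $P_1$ and $P_4$ merge in total variation by (4.14), and the power tends to $\alpha$ by Theorem 1.

For (iii), put $E_n=(\mathbb Eg_1')^2+\mathbb Eg_2''\|D\|^2$, which diverges by Lemma 2. By (4.3) and $\|A\|^2-\|C\|^2=\|A-C\|^2$, the right side of (4.15) is eventually at least a positive multiple of $E_n$. Lemma 2 also gives $v+m^{-1}=O(E_n)$. So $T_n\to\infty$ in probability, by (4.10). □

### 4.4 Proof of Theorem 3

Here $B=\{XX^T/n-n^{-1}(\operatorname{tr}S_n)I_n\}/(\sqrt p\,\varpi_n)$, so $\delta$ is of order $n^{-1/2}$.

For (i), the vector $u=X\beta_n$ is of type (N). Taylor's formula and $\sum_tu_t^4=O(1)$ give $\|\mu(g_i)-(\mathbb Eg_i')u\|=O(m^c)$. Since $A+A^T$ and $C$ are regular, the drift of $T_n^\circ$ satisfies
$$\mathcal D\approx(\mathbb Eg_1')^2u^TAu-\gamma\,\mathbb Eg_1'\,\mathbb Eg_3'\,u^TCu.$$
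The Gram bound of Lemma 1 gives $\|C\|_{sp}\le c\|C\|/\sqrt n$, so $u^TCu\to0$. Also $|u^TDu|\le\|D\|(\sum_tu_t^4)^{1/2}\to0$.

The spectra are bounded, so the first two moments of $F^{S_n}(\cdot\,;\beta_n)$ and $F^{S_n}$ differ by $o(1)$. Therefore
$$u^TBu=\frac n{\sqrt p\,\varpi_n}\Big(\beta_n^TS_n^2\beta_n-\frac{\operatorname{tr}S_n}n\,\beta_n^TS_n\beta_n\Big)=h^2\varpi_n+o(1).$$
With (4.3), this gives $\mathcal D\approx(\mathbb Eg_1')^2\{h^2\varpi_n/2+o(1)\}$. If $\mathcal I(F)<\infty$, then $\mathbb Eg_1'\to\mathcal I(F)$ and $v\to\mathcal I(F)^2/2$. Otherwise $\mathbb Eg_1'\to\infty$ and $v=O((\mathbb Eg_1')^2)$. In both cases (4.10) gives (2.2).

For (ii), take $r_n^2=h^2\sqrt p/n$. Then $\tau_n=h^2\varpi_n$, $\kappa_n$ is of exact order $n^{-1/2}$, and $V_n\to\mathcal I(F)^2/2$. Theorem 2(i) bounds the average power by (2.2).

Under the Gaussian weight, the eigenbasis coordinates of $\beta$ are i.i.d. Kolmogorov's maximal inequality for their squares gives, in probability,
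$$\|\beta\|^2/r_n^2\to1,\qquad\sup_x|F^{S_n}(x;\beta)-F^{S_n}(x)|\to0.$$
Since $\|K\|_{sp}=O(n^{-1/2})$, the sum $\sum_t(x_t^T\beta)^4$ has bounded mean. By the Poincaré inequality its variance is $O(1/n)$.

There are thus sets $\mathcal B_n$, of weight tending to one, such that every sequence $\beta_n\in\mathcal B_n$ is free. The infimum of the power over $\mathcal B_n$ is at most the average power divided by the weight of $\mathcal B_n$. Choosing $\beta_n$ within $1/n$ of the infimum proves (ii). □

### 4.5 Proof of Theorem 4

Along a nuisance sequence, the forms $q_j^Tg_1(\epsilon)$ are uncorrelated with one another and with the quadratic terms of $\Delta$. The proof of Theorem 1, applied to linear combinations, gives $\hat W\xrightarrow{d}\mathcal N(0,I_{\ell+1})$.

The estimates $\hat s$ and $\hat\iota$ differ by $o_{\mathbb P}(1)$ from nonrandom sequences, and the second sequence is bounded away from zero. After division by $1+\hat s$, the coefficients of $\Lambda$ converge along subsequences to a nonzero vector. The limit law is continuous with connected support, so the quantiles converge too. The size therefore tends to $\alpha$.

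For the power, keep the subsequences and notation of Section 4.3, applied to $K$. Now $V_D=0$ and $s=\tau\sqrt V$. For $a\in\mathbb R^\ell$, let $P_1^a$ and $P_3^a$ be the translates of $P_1$ and $P_3$ by $u=\sum_ja_jq_j$. Put $N_j=q_j^T\psi(w)$. Lemma 8, with (4.12) applied to the shifts $u_t$, gives
$$\log(dP_3^a/dP_3)=a^TN-\mathcal I\|a\|^2/2+o_{P_3}(1).$$

The vector $u$ is of type (N) with bounded norm. By Lemma 4, under $P_3^a$ the statistic $U$ differs by $o_{\mathbb P}(1)$ from $S_A$ evaluated at $w-u$. Translating (4.11) gives $\log(dP_1^a/dP_3^a)=\tau U-\tau^2V_A/2+o_{\mathbb P}(1)$ under $P_3^a$, and hence under $P_3$. Thus, for each $a$,
$$dP_1^a/dP_3=\exp\big(\tau S_A-\tau^2V_A/2+a^TN-\mathcal I\|a\|^2/2\big)+o_{P_3}(1).$$

By Lemma 3, $(S_A,S_C,N)$ is jointly asymptotically normal, with $N$ independent of $(S_A,S_C)$ in the limit. The left side and its limit in law both have mean one, so the left side is uniformly integrable. On the event $\{|S_A|+\|N\|\le b\}$, the exponential is bounded uniformly in $a$. The $L^1$ error on this event therefore tends to zero for each $a$ and is bounded in $a$.

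We may thus integrate over $a\sim\mathcal N(0,\operatorname{diag}(\lambda_{n,j}))$, whose law converges in total variation, and then let $b\to\infty$. The mixture is the averaged alternative $\bar P$. Evaluating the Gaussian integral and using (4.13) gives
$$\log\frac{d\bar P}{dP_4}=\tau(S_A-S_C)-\frac{s^2}2+\frac12\sum_j\Big\{\frac{\lambda_jN_j^2}{1+\mathcal I\lambda_j}-\log(1+\mathcal I\lambda_j)\Big\}+o_{\mathbb P}(1).$$

By Lemmas 2, 4 and 5, the random part equals $\Lambda(\hat W;\hat s,\hat\iota)+o_{\mathbb P}(1)$, and $(\hat s,\hat\iota)\to(s,\mathcal I)$ in probability. This holds under $P_3$, and so under $P_4$, where $\hat W$ is asymptotically standard normal. Our test is therefore asymptotically the Neyman–Pearson test of $P_4$ against $\bar P$. Tilting the standard normal law by the limiting likelihood ratio gives the law of $W^*$. Le Cam's third lemma then gives the stated power. □
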